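# A Greedy Proof of the Key-Leakage-Storage Bounds for Identifiers Measured Through a Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner bound of Günlü, Schaefer, and Kramer for strongly secret key agreement with a hidden identifier is proved by one greedy construction, without random coding or binning. As in their work, the identifier and the measurement broadcast channel (BC) are memoryless with finite alphabets. A short converse shows that the bound is tight for every such BC.

## I. Introduction

A device with a physical identifier can regenerate its secret key on demand instead of storing it. An encoder measures the identifier and publishes helper data, from which a decoder with a second measurement recovers the key. The helper data should be short, should reveal almost nothing about the key, and should reveal little about the identifier. In the *generated-secret* (GS) model the key is extracted from the measurement. In the *chosen-secret* (CS) model it is supplied to the encoder.

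The trade-off between key rate and privacy leakage was found in [1], [2] for an encoder that sees the identifier, and in [3] for a hidden identifier with separate measurement channels. Günlü, Schaefer, and Kramer [4] let the two measurements be the outputs of an arbitrary BC. Their main theorem is an inner bound with strong secrecy. They show that it is tight for physically-degraded (PD) and less-noisy (LN) BCs.

The proof in [4] uses the output statistics of random binning (OSRB) [5]. It assigns three bin indices, applies the OSRB theorem and a Slepian-Wolf lemma several times, and treats privacy in two cases. The method also requires removing a public random index and converting variational distance to mutual information. Later work on related models uses OSRB again [6], [7] or information-spectrum methods [8].

We prove the same inner bound with none of these tools. We cut the encoder's observation space into almost equally likely cells, one at a time, and number the cells in the order of their creation. The leading bits of the cell number are the helper data, and its trailing bits are the key. Equal cell probabilities give strong secrecy. Each new cell is kept distinguishable from its recent predecessors, and this one rule gives both reliability and privacy. The encoder is deterministic, and the proof needs only typical sequences, Markov's inequality, and basic entropy inequalities. We also give a converse that needs no PD or LN assumption and that, to our knowledge, is new.

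Greedy code construction is due to Feinstein [9]. The closest precursor of our argument is that of Ahlswede and Csiszár [10], who split a source into channel codes, publish the index of the code, and keep the position within the code as the key; see also [11]. We replace codewords by cells of prescribed probability and order the cells for two observers at once. Bounding privacy leakage through the equivocation of the encoder's measurement is a known step, see e.g. [7], and so is the one-time pad for the CS model [1], [4]. The converse uses the Csiszár sum identity [11], which is applied to the leakage about a hidden source in, e.g., [12].

Section II defines the problem. Sections III and IV state the inner bound and its tightness, and Section V gives an example. Section VI contains the complete proof of the inner bound. Section VII proves the converse, and Section VIII proves a supplementary statement on strong privacy.

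## II. Problem Definitions

The identifier output $X^n$, the encoder measurement $\widetilde X^n$, and the decoder measurement $Y^n$ are independent and identically distributed (i.i.d.) according to $P_XP_{\widetilde XY|X}$. All alphabets are finite. Logarithms have base 2, $H_b$ is the binary entropy function, and $[a]^+=\max\{0,a\}$.

A GS encoder maps $\widetilde X^n$ to a key $S\in\mathcal S$ and helper data $W\in\mathcal W$. A CS encoder maps $(\widetilde X^n,S)$ to $W$, where $S$ is uniform on $\mathcal S$ and independent of $(\widetilde X^n,X^n,Y^n)$. In both models the decoder maps $(W,Y^n)$ to an estimate $\hat S$.

**Definition 1** ([4]). A tuple $(R_s,R_\ell,R_w)$ is *achievable* if for every $\delta>0$ there are a length $n$ and a code with $\log|\mathcal S|=nR_s$ and

$$\Pr[S\ne\hat S]\le\delta\qquad\text{(reliability)}\tag{1}$$

$$I(S;W)\le\delta\qquad\text{(strong secrecy)}\tag{2}$$

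$$I(X^n;W)\le n(R_\ell+\delta)\qquad\text{(privacy)}\tag{3}$$

$$H(S)\ge n(R_s-\delta)\qquad\text{(uniformity)}\tag{4}$$

$$\log|\mathcal W|\le n(R_w+\delta)\qquad\text{(storage).}\tag{5}$$

We write $\mathcal C_{\rm gs}$ and $\mathcal C_{\rm cs}$ for the closures of the sets of achievable tuples in the two models.

## III. An Inner Bound

An *auxiliary* is a finite-valued $U$ for which $U-\widetilde X-(X,Y)$ is a Markov chain. Consider the bounds

$$0\le R_s\le I(U;Y)\tag{6}$$

$$R_\ell\ge[I(U;X)-I(U;Y)]^+\tag{7}$$

$$R_w\ge I(U;\widetilde X)-I(U;Y)\tag{8}$$

$$R_w\ge I(U;\widetilde X).\tag{9}$$

Let $\mathcal R_{\rm gs}$ be the set of tuples that satisfy (6), (7), and (8) for some auxiliary. Define $\mathcal R_{\rm cs}$ in the same way with (9) in place of (8).

**Theorem 1** (Inner Bounds [4, Theorem 1]). *For every finite-alphabet $P_XP_{\widetilde XY|X}$, we have $\mathcal R_{\rm gs}\subseteq\mathcal C_{\rm gs}$ and $\mathcal R_{\rm cs}\subseteq\mathcal C_{\rm cs}$. Deterministic encoders and decoders suffice.*

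## IV. Rate Regions

**Theorem 2** (General BCs). *For every finite-alphabet $P_XP_{\widetilde XY|X}$, we have $\mathcal C_{\rm gs}=\mathcal R_{\rm gs}$ and $\mathcal C_{\rm cs}=\mathcal R_{\rm cs}$.*

If $P_{XY|\widetilde X}$ is PD or LN, then $I(U;X)-I(U;Y)$ does not change sign as $U$ varies. Theorem 2 then reduces to [4, Theorems 2 and 3].

**Remark 1.** The regions depend only on $P_{\widetilde XX}$ and $P_{\widetilde XY}$. In particular, a stochastically-degraded BC has the same regions as its PD counterpart, contrary to [4, Remark 1].

The next statement is not needed for either theorem.

**Proposition 1** (Strong Privacy). *In either model, suppose a tuple satisfies the bounds of Theorem 1 for an auxiliary with $I(U;X)<I(U;Y)$. Then it is a limit of tuples that are achievable with (3) strengthened to $I(X^n;W)\le\delta$.*

**Remark 2.** Strong privacy is noted in [4, Remark 3]. The argument given there also assumes the strict inequality. We make no strong-privacy claim when $I(U;X)=I(U;Y)$.

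## V. Example

Let $\widetilde X$ be a uniform bit. Let $P_{X|\widetilde X}$ be a binary symmetric channel (BSC) with crossover probability $0.1$, and let $P_{Y|\widetilde X}$ be an erasure channel with erasure probability $0.4$.

For $U=\widetilde X$ we have $I(U;Y)=0.6$ and $I(U;X)\approx0.531$, so $(0.6,0,0.4)\in\mathcal C_{\rm gs}$. If $P_{U|\widetilde X}$ is a BSC with crossover probability $0.25$, the order is reversed: $I(U;Y)\approx0.113$ and $I(U;X)\approx0.119$. This BC is therefore neither LN nor PD, but Theorem 2 determines its regions.

## VI. Proof of Theorem 1

### A. Preliminaries

Given an auxiliary $U$, let $U_\lambda$ equal $U$ with probability $\lambda$ and a new erasure symbol otherwise, where the erasure is independent of everything else. Then $U_\lambda$ is an auxiliary and

$$I(U_\lambda;Z)=\lambda I(U;Z),\qquad Z\in\{\widetilde X,X,Y\}.\tag{10}$$

Fix a tuple in $\mathcal R_{\rm gs}$ or $\mathcal R_{\rm cs}$ and its auxiliary $U$. If $I(U;Y)=0$, then $R_s=0$, and constant $S$ and $W$ suffice. Otherwise $H(\widetilde X)>0$, so $H(\widetilde X|U_\lambda)>0$ for every $\lambda<1$. Since $\mathcal C_{\rm gs}$ and $\mathcal C_{\rm cs}$ are closed, (10) lets us assume that $H(\widetilde X|U)>0$ and that $R_s$ is rational and less than $I(U;Y)$.

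Given $\delta>0$, choose $\epsilon>0$ with

$$10\epsilon<\delta,\qquad 6\epsilon\le H(\widetilde X|U),\qquad R_s\le I(U;Y)-4\epsilon.\tag{11}$$

The letters $u,\tilde x,x,y$ denote strings of length $n$, and $P$ denotes the i.i.d. law of $(U^n,\widetilde X^n,X^n,Y^n)$ and its marginals. A tuple of strings is *typical* if each nonempty subtuple $t$ satisfies $|-\frac1n\log P(t)-H(T)|\le\epsilon$, where $T$ is the corresponding tuple of variables. We use three standard facts.

- **(T1)** By Hoeffding's inequality, $(U^n,\widetilde X^n,X^n,Y^n)$ is atypical with a probability $\tau_n$ that decays exponentially in $n$.
- **(T2)** For $Z\in\{\widetilde X,X,Y\}$, every typical pair $(u,z)$ satisfies
$$2^{n(I(U;Z)-3\epsilon)}\le\frac{P(z|u)}{P(z)}\le2^{n(I(U;Z)+3\epsilon)}.$$
Summing over $z$ shows that, for each fixed $u$, the pair $(u,Z^n)$ is typical with probability at most $2^{-n(I(U;Z)-3\epsilon)}$.
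- **(T3)** For fixed $(u,x)$, at most $2^{n(H(\widetilde X|U,X)+2\epsilon)}$ strings $\tilde x$ make $(u,\tilde x,x)$ typical, because each has $P(\tilde x|u,x)\ge2^{-n(H(\widetilde X|U,X)+2\epsilon)}$.

Put $\eta=n^{-2}$. We consider only lengths $n\ge3$ for which $nR_s$ is an integer and

$$\tau_n+2\cdot2^{-n\epsilon}\le\eta^2.\tag{12}$$

There are arbitrarily large such $n$. Define

$$m=\lceil n(I(U;\widetilde X)+4\epsilon)\rceil,\qquad b_Z=\lfloor n[I(U;Z)-4\epsilon]^+\rfloor\quad\text{for }Z\in\{X,Y\}.\tag{13}$$

We have $b_X,b_Y\le m$ by data processing, and $nR_s\le b_Y$ by (11).

### B. The Greedy Partition

View the indices $k=0,\dots,2^m-1$ as $m$-bit strings. For $Z\in\{X,Y\}$, call $j$ a *$Z$-rival* of $k$ if $j<k$ and the two differ only in their last $b_Z$ bits. An index has at most $2^{b_Z}-1\le2^{n(I(U;Z)-4\epsilon)}$ such rivals.

Given strings $u_0,\dots,u_{k-1}$, call $(u,\tilde x,x,y)$ *$k$-good* if

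- it is typical,
- $(u_j,x)$ is atypical for every $X$-rival $j$ of $k$, and
- $(u_j,y)$ is atypical for every $Y$-rival $j$ of $k$.

**Lemma 1.** *Under (11)–(13), there are strings $u_0,\dots,u_{2^m-1}$ and an $m$-bit function $K$ of $\widetilde X^n$ such that $H(K)\ge m-3\eta m$ and the event*

$$G=\{(u_K,\widetilde X^n,X^n,Y^n)\text{ is }K\text{-good}\}$$

*has probability at least $1-4\eta$.*

*Proof.* Call $(u,\tilde x)$ *$k$-admissible* if $P(\tilde x)>0$ and

$$\Pr\big[(u,\tilde x,X^n,Y^n)\text{ is }k\text{-good}\,\big|\,\widetilde X^n=\tilde x\big]\ge1-\eta.$$

Such a pair is typical. For $k=0,1,\dots,2^m-1$ in turn, we choose a string $u_k$ and a cell $C_k\subseteq\widetilde{\mathcal X}^n$ that is disjoint from the earlier cells. We require that $(u_k,\tilde x)$ is $k$-admissible for all $\tilde x\in C_k$ and that

$$(1-3\eta)2^{-m}\le P(C_k)\le(1-2\eta)2^{-m}.\tag{14}$$

Consider step $k$. By (14), the set $A$ of unused strings has $P(A)\ge2\eta$.

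By (T1), (T2), and the union bound over the rivals, $(U^n,\widetilde X^n,X^n,Y^n)$ fails to be $k$-good with probability at most $\tau_n+2\cdot2^{-n\epsilon}\le\eta^2$. The law of $(X^n,Y^n)$ given $(U^n,\widetilde X^n)$ depends only on $\widetilde X^n$. Markov's inequality therefore shows that $(U^n,\widetilde X^n)$ fails to be $k$-admissible with probability at most $\eta$.

Let $A_u=\{\tilde x\in A:(u,\tilde x)\text{ is }k\text{-admissible}\}$. We obtain

$$\eta\le P(A)-\eta\le\sum_u\sum_{\tilde x\in A_u}P(u,\tilde x)\overset{(a)}{\le}2^{n(I(U;\widetilde X)+3\epsilon)}\sum_uP(u)P(A_u)$$

where $(a)$ uses (T2). Hence some string $u_k$ has $P(A_{u_k})\ge\eta2^{n\epsilon}2^{-m}\ge2^{-m}$.

Every $\tilde x\in A_{u_k}$ is typical, so (11)–(13) give

$$P(\tilde x)\le2^{-n(H(\widetilde X)-\epsilon)}\le2^{-n(I(U;\widetilde X)+5\epsilon)}\le\eta2^{-m}.$$

Put elements of $A_{u_k}$ into $C_k$ one at a time, and stop as soon as the lower bound in (14) holds. The upper bound then holds as well, which completes step $k$.

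Finally, let $K=k$ if $\widetilde X^n\in C_k$, and let $K=0$ if $\widetilde X^n$ is in no cell. Then $\Pr[G]\ge(1-3\eta)(1-\eta)\ge1-4\eta$. By (14), the law of $K$ is a mixture in which the uniform law has weight $1-3\eta$. Concavity of entropy gives $H(K)\ge(1-3\eta)m$. ∎

### C. Proof for the GS Model

Let $W$ be the first $m-b_Y$ bits of $K$, and let $S$ be the last $nR_s$ bits.

*Storage:* By (13), $\log|\mathcal W|\le n(I(U;\widetilde X)-I(U;Y)+8\epsilon)+2$.

*Secrecy and Uniformity:* The bits of $K$ outside $S$ include $W$ and have entropy at most $m-nR_s$. Thus $H(K)\le m-nR_s+H(S|W)$, and Lemma 1 gives

$$H(S|W)\ge nR_s-3\eta m.\tag{15}$$

Both $I(S;W)$ and $nR_s-H(S)$ are therefore at most $3\eta m=O(1/n)$.

*Reliability:* The decoder finds the smallest $k$ with prefix $W$ for which $(u_k,Y^n)$ is typical, and outputs its last $nR_s$ bits. If there is no such $k$, it outputs a fixed key. Every index below $K$ with prefix $W$ is a $Y$-rival of $K$, so on $G$ the decoder finds $K$. Hence $\Pr[S\ne\hat S]\le4\eta$.

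*Privacy:* Let $\overline W$ be the first $m-\min\{b_X,b_Y\}$ bits of $K$. Every index below $K$ with prefix $\overline W$ is an $X$-rival of $K$. On $G$, the same search rule therefore recovers $K$ from $(\overline W,X^n)$, and (T3) then limits the number of possible values of $\widetilde X^n$. Conditioning on the indicator of $G$ gives

$$H(\widetilde X^n|\overline W,X^n)\le1+n(H(\widetilde X|U,X)+2\epsilon)+4\eta n\log|\widetilde{\mathcal X}|.\tag{16}$$

We obtain

$$\begin{aligned}
I(X^n;W)&\overset{(a)}{\le}I(X^n;\overline W)\\
&\overset{(b)}{=}H(\overline W)-nH(\widetilde X|X)+H(\widetilde X^n|\overline W,X^n)\\
&\overset{(c)}{\le}m-\min\{b_X,b_Y\}-n(I(U;\widetilde X|X)-2\epsilon)+O(1)\\
&\overset{(d)}{\le}n\big([I(U;X)-I(U;Y)]^++10\epsilon\big)+O(1)
\end{aligned}$$

where $(a)$ holds since $W$ is a prefix of $\overline W$, $(b)$ holds since $\overline W$ is a function of $\widetilde X^n$, $(c)$ uses (16), and $(d)$ uses (13) and $I(U;\widetilde X|X)=I(U;\widetilde X)-I(U;X)$.

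Since $10\epsilon<\delta$, the constraints (1)–(5) hold for large $n$. ∎

### D. Proof for the CS Model

Let $(S',W')$ be the key and helper data of the GS code above. Publish $W=(W',S\oplus S')$, where $\oplus$ is bitwise addition modulo 2. The decoder estimates $S'$ and removes it, so the error probability is unchanged.

The helper data have $m-b_Y+nR_s\le m$ bits, which gives (5) under (9) for large $n$. Since $S$ is uniform, (4) holds and $S\oplus S'$ is uniform and independent of $(X^n,W')$. Hence $I(X^n;W)=I(X^n;W')$, which gives (3). Finally, $S$ is independent of $(S',W')$, so (15) yields

$$I(S;W)=I(S;S\oplus S'|W')=nR_s-H(S'|W')\le3\eta m.$$

This completes the proof of Theorem 1. ∎

### E. Cardinality Bound

The support lemma [11] states that any mixture of distributions on $\widetilde{\mathcal X}$ can be replaced by a mixture of at most $d$ distributions that preserves the averages of $d$ given continuous functions. We apply it to $|\widetilde{\mathcal X}|-1$ letter probabilities and to the entropies of $\widetilde X$, $X$, and $Y$. Auxiliaries with $|\mathcal U|\le|\widetilde{\mathcal X}|+2$ thus suffice. By compactness, $\mathcal R_{\rm gs}$ and $\mathcal R_{\rm cs}$ are closed.

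## VII. Converse for Theorem 2

The following lemma takes the place of the PD and LN assumptions.

**Lemma 2.** *If $J$ is finite-valued and $J-\widetilde X^n-(X^n,Y^n)$ is a Markov chain, then some auxiliary $U$ satisfies*

$$I(J;Y^n)=nI(U;Y)\tag{17}$$

$$[I(J;X^n)-I(J;Y^n)]^+\ge n[I(U;X)-I(U;Y)]^+\tag{18}$$

$$I(J;\widetilde X^n)-I(J;Y^n)\ge n\big(I(U;\widetilde X)-I(U;Y)\big).\tag{19}$$

*Proof.* Put $V_i=(J,Y^{i-1},X_{i+1}^n)$. By memorylessness, $V_i-\widetilde X_i-(X_i,Y_i)$ is a Markov chain. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and identify $(\widetilde X,X,Y)$ with $(\widetilde X_Q,X_Q,Y_Q)$. Then $V=(V_Q,Q)$ is an auxiliary, and

$$I(J;Y^n)=\sum_{i=1}^nI(J,Y^{i-1};Y_i)\le nI(V;Y).\tag{20}$$

Next, let $a_i=I(J;Y^i,X_{i+1}^n)$. The chain rule and the independence of different coordinates give $a_{i-1}-a_i=I(V_i;X_i)-I(V_i;Y_i)$. Summing over $i$ yields

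$$I(J;X^n)-I(J;Y^n)=n\big(I(V;X)-I(V;Y)\big).\tag{21}$$

Moreover,

$$\begin{aligned}
I(J;\widetilde X^n)-I(J;Y^n)&\overset{(a)}{=}I(J;\widetilde X^n,X^n|Y^n)\\
&\overset{(b)}{=}\sum_{i=1}^nI(V_i,\widetilde X_{i+1}^n,Y_{i+1}^n;\widetilde X_i,X_i|Y_i)\\
&\ge\sum_{i=1}^nI(V_i;\widetilde X_i|Y_i)\\
&\overset{(c)}{=}n\big(I(V;\widetilde X)-I(V;Y)\big)
\end{aligned}\tag{22}$$

where $(a)$ and $(c)$ use the Markov chains for $J$ and $V_i$, respectively, and $(b)$ uses the chain rule and the independence of different coordinates.

By (20), there is a $\lambda\in[0,1]$ with $I(J;Y^n)=n\lambda I(V;Y)$. Let $U$ be $V$ erased with probability $1-\lambda$, as in (10). Then (17) holds. The erasure multiplies the right-hand sides of (21) and (22) by $\lambda$, and that of (22) is nonnegative. This gives (18) and (19). ∎

Now take an achievable tuple and a code that satisfies (1)–(5) with $\delta\le1/2$. Apply Lemma 2 to $J=(S,W)$. Fano's inequality gives $H(S|W,Y^n)\le n\gamma$ with $\gamma=H_b(\delta)+\delta R_s$, so

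$$H(S|W)\le I(J;Y^n)+n\gamma.\tag{23}$$

Consequently, for $Z\in\{X,\widetilde X\}$,

$$I(W;Z^n)\ge I(J;Z^n)-H(S|W)\ge I(J;Z^n)-I(J;Y^n)-n\gamma.\tag{24}$$

*Secret-key Rate:* By (2), (4), (17), and (23),
$$R_s\le I(U;Y)+2\delta+\gamma.$$

*Storage Rate:* For the GS model, (5), (19), and (24) with $Z=\widetilde X$ give
$$R_w+\delta+\gamma\ge I(U;\widetilde X)-I(U;Y).$$
For the CS model, $S$ is independent of $\widetilde X^n$. Adding (17) and (19) therefore gives
$$n(R_w+\delta)\ge I(W;\widetilde X^n|S)=I(J;\widetilde X^n)\ge nI(U;\widetilde X).$$

*Privacy-leakage Rate:* Combining $I(W;X^n)\ge0$ with (3), (18), and (24) for $Z=X$ gives
$$R_\ell+\delta+\gamma\ge[I(U;X)-I(U;Y)]^+.$$

Let $\delta\to0$, so that $\gamma\to0$. Since $\mathcal R_{\rm gs}$ and $\mathcal R_{\rm cs}$ are closed, they contain $\mathcal C_{\rm gs}$ and $\mathcal C_{\rm cs}$, respectively. Theorem 1 gives the reverse inclusions. ∎

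## VIII. Proof of Proposition 1

We relabel the cells of Lemma 1 and use the collision estimate familiar from privacy amplification [13]. The reduction in Section VI-A preserves $I(U;X)<I(U;Y)$, so we may also require $12\epsilon<I(U;Y)-I(U;X)$.

Let $\pi$ be a uniformly random permutation of the indices, and take $W$ and $S$ from $\pi(K)$ instead of $K$. The storage bound and (15) hold for every $\pi$. Put $h=m-b_Y$, and let $w_k$ be the first $h$ bits of $\pi(k)$. For $j\ne k$ we have $\Pr_\pi[w_j=w_k]\le2^{-h}$.

The decoder looks for a unique $k$ with $w_k=W$ and $(u_k,Y^n)$ typical. By (T2), its error probability averaged over $\pi$ is at most

$$4\eta+2^{-h}\,2^m\,2^{-n(I(U;Y)-3\epsilon)}\le4\eta+2^{-n\epsilon}.$$

For the leakage, let $p(k|x)=\Pr[K=k,G\,|\,X^n=x]$. Typical pairs have $P(\tilde x|x)\le2^{-n(H(\widetilde X|X)-2\epsilon)}$, so (T3) gives

$$p(k|x)\le\beta:=2^{-n(I(U;\widetilde X|X)-4\epsilon)}.$$

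Thus $q(w|x)=\sum_{j:w_j=w}p(j|x)$ satisfies $\mathbb E_\pi[q(w_k|x)]\le\beta+2^{-h}$. For each fixed $\pi$,

$$H(W|X^n)+H_b(4\eta)\ge H(W,\mathbf 1_G|X^n)\ge\sum_{x,k}P(x)\,p(k|x)\log\frac1{q(w_k|x)}.$$

Jensen's inequality, $\Pr[G]\ge1-4\eta$, and $H(W)\le h$ now yield

$$\mathbb E_\pi[I(X^n;W)]\le4\eta h+\log(1+2^h\beta)+H_b(4\eta).$$

The right-hand side tends to zero because $2^h\beta\le4\cdot2^{n(I(U;X)-I(U;Y)+12\epsilon)}$. For large $n$, some fixed $\pi$ therefore makes the sum of the error probability and $I(X^n;W)$ at most $\delta$. The construction of Section VI-D carries this over to the CS model. ∎

## References

[1] T. Ignatenko and F. M. J. Willems, "Biometric systems: Privacy and secrecy aspects," *IEEE Trans. Inf. Forensics Security*, vol. 4, no. 4, pp. 956–973, 2009.

[2] L. Lai, S.-W. Ho, and H. V. Poor, "Privacy-security trade-offs in biometric security systems, Part I: Single use case," *IEEE Trans. Inf. Forensics Security*, vol. 6, no. 1, pp. 122–139, 2011.

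[3] O. Günlü and G. Kramer, "Privacy, secrecy, and storage with multiple noisy measurements of identifiers," *IEEE Trans. Inf. Forensics Security*, vol. 13, no. 11, pp. 2872–2883, 2018.

[4] O. Günlü, R. F. Schaefer, and G. Kramer, "Private authentication with physical identifiers through broadcast channel measurements," in *Proc. IEEE Inf. Theory Workshop*, 2019, arXiv:1907.01081.

[5] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, pp. 6760–6786, 2014.

[6] O. Günlü, "Multi-entity and multi-enrollment key agreement with correlated noise," arXiv:2005.08210, 2020.

[7] V. Yachongka and H. Yagi, "Fundamental limits of biometric identification systems with strong secrecy," arXiv:2002.05100, 2020.

[8] V. Yachongka, H. Yagi, and H. Ochiai, "Secret-key agreement using physical identifiers for degraded and less noisy authentication channels," arXiv:2208.10478, 2022.

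[9] A. Feinstein, "A new basic theorem of information theory," *Trans. IRE Prof. Group Inf. Theory*, vol. 4, no. 4, pp. 2–22, 1954.

[10] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, pp. 1121–1132, 1993.

[11] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[12] O. Günlü, M. Bloch, and R. F. Schaefer, "Secure multi-function computation with private remote sources," arXiv:2106.09485, 2021.

[13] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, no. 6, pp. 1915–1923, 1995.
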